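# Doubly robust conditional independence testing at any sparsity and at genome-wide significance levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genomic screens test conditional independence at tiny significance levels, on very sparse data, with regressions fitted in sample. We show that double robustness of the distilled conditional randomization test (dCRT) fails under extreme sparsity, and that it fails at small levels for both the dCRT and its saddlepoint approximation, the spaCRT. We then give a resampling-free test for which it holds. The test applies Gaffke's $p$-value to products of in-sample residuals from arbitrary learners. For bounded data, we prove a finite-sample bound on its *relative* excess Type-I error that contains no normal approximation term. The test is valid when $\rho\sqrt{\log(e/\alpha)}\to0$, where $\rho$ is the usual doubly robust measure of regression error, even if the effective sample size stays bounded. No test that matches the oracle can weaken this condition. As $\alpha\to0$, the test attains the Neyman–Pearson power against a natural family of alternatives, again at any sparsity.

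## 1 Introduction

Given independent observations $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, we wish to test
$$H_0:\ X_i\perp\!\!\!\perp Y_i\mid Z_i\quad\text{for all }i.\tag{1}$$
We write $X,Y,Z$ for the full samples. In a single-cell CRISPR screen, $X_i$ records whether cell $i$ received a perturbation, $Y_i$ measures the expression of a gene, and $Z_i$ holds technical covariates.

### 1.1 Challenges: sparsity, small levels and in-sample fitting

Niu, Ray Choudhury and Katsevich (2025) describe three features of such screens.

**Sparsity.** Among 200,000 cells, only a handful may have $X_iY_i>0$. Test statistics are then far from normal.

**Small levels.** Multiplicity corrections lead to levels near $10^{-7}$. A guarantee of the form $\alpha+o(1)$ is then empty, and one needs $\alpha(1+o(1))$.

**In-sample fitting.** The regressions of $X$ and $Y$ on $Z$ are learned on the data used for the test. The rare samples that cause a false rejection could be exactly those on which the learners fail.

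These authors proposed the spaCRT for this setting and proved its validity at fixed levels. They left open a theoretical account of accuracy beyond the normal approximation when the regressions are fitted in sample. We ask which test, if any, provably handles all three features with black-box learners.

### 1.2 Relevant literature

**Doubly robust tests.** The generalized covariance measure (GCM) test of Shah and Peters (2020) is asymptotically valid when the product of the two regression errors is small. Niu et al. (2024) proved the same for the dCRT of Liu et al. (2022). The revised spaCRT paper (Niu, Huang, Ray Choudhury and Katsevich) allows growing sparsity. Its Type-I error results still use a fixed level and a normal limit, and it sets the non-normal regime aside. Ai and Niu (2026) calibrate the GCM by permutation, with a fixed-level asymptotic guarantee under (1). Johnsen et al. (2023) document failures of saddlepoint tests for rare variants. Even without covariates, normal and bootstrap calibration generally require $\log(1/\alpha)=o(n^{1/3})$ and $o(n^{1/2})$, respectively (Fan, Hall and Yao, 2007).

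**Finite-sample tests.** Berrett et al. (2020) bound the excess error of conditional randomization additively, by a total variation distance. Copula e-values (arXiv:2612.10837) are exact when either conditional law is known, and also have a total variation bound when both are estimated. Without nuisance functions, Gaffke (2005) conjectured a valid $p$-value for the means of nonnegative variables. Vlassis and Thomas (2026) proved the conjecture, and Ming et al. (2026) studied its efficiency. This $p$-value is related to the Bayesian bootstrap (Rubin, 1981) and empirical likelihood (Owen, 1988). We use its validity as a black box. That theorem requires independent variables with known bounds on their means, which in-sample residual products are not.

### 1.3 Our contributions

1. **Limits of existing tests (Section 2).** The dCRT and spaCRT can be badly invalid even when one regression is exact and the other is consistent.
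2. **Validity at any sparsity and at small levels (Sections 3–5).** Our main result, Theorem 2, bounds the relative excess Type-I error of a resampling-free test by the regression errors alone. To our knowledge, it is the first such guarantee for in-sample black-box learners.
3. **Optimality (Section 4).** The test is calibrated throughout the moderate deviation range and has asymptotically optimal power. The condition on the learners is sharp.

### 1.4 Notation

All statements are conditional on $Z$. Let $\mu_{x,i},\mu_{y,i}$ and $\sigma_{x,i}^2,\sigma_{y,i}^2$ be the means and variances of $X_i,Y_i$. The fitted vector $\widehat\mu_x$ is any function of $(X,Z)$, and $\widehat\mu_y$ is any function of $(Y,Z)$. Products of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Define
$$\xi=X-\mu_x,\qquad \eta=Y-\mu_y,\qquad \Delta=\mu_x-\widehat\mu_x,\qquad \Gamma=\mu_y-\widehat\mu_y,$$
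$$R=\xi\eta,\qquad \widehat R=(X-\widehat\mu_x)(Y-\widehat\mu_y),\qquad L=\log(e/\alpha).$$
The *effective sample size* is $N=\sum_i\sigma_{x,i}^2\sigma_{y,i}^2$, assumed positive. For sparse binary data it is close to the null mean of $\sum_iX_iY_i$. We write $\bar\Phi=1-\Phi$, and $\psi(V)=\inf\{a>0:\mathbb Ee^{V^2/a^2}\le2\}$ for the sub-Gaussian norm. Limits are along arbitrary sequences of laws, learners and levels. Positive constants $c,C$ may change between lines and depend only on $(b,B)$ in Assumption 1 below.

## 2 Where double robustness of the dCRT and spaCRT ends

### 2.1 Background: the tests and the regression error

The GCM test compares the studentized sum $\sum_i\widehat R_i$ with a normal law. For binary $X$, the dCRT compares $\sum_i\widehat R_i$ with its distribution when each $X_i$ is redrawn from $\mathrm{Ber}(\widehat\mu_{x,i})$ and the fits are held fixed. The spaCRT replaces that tail probability by its Lugannani–Rice approximation.

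To measure regression error, choose any events $\mathcal A_x$ and $\mathcal A_y$ determined by $X$ and by $Y$, respectively. Set $\pi=\mathbb P[\mathcal A_x^c]+\mathbb P[\mathcal A_y^c]$ and
$$\rho=\frac{\psi(\|\sigma_y\Delta\|1_{\mathcal A_x})+\psi(\|\sigma_x\Gamma\|1_{\mathcal A_y})+\psi(\|\Delta\|1_{\mathcal A_x})\,\psi(\|\Gamma\|1_{\mathcal A_y})}{\sqrt N}.\tag{2}$$
The three terms correspond to the three conditions of Shah and Peters (2020, Theorem 6): consistency of each regression and a small product of errors. Rates that hold only in probability suffice to give $\rho,\pi\to0$, by taking $\mathcal A_x,\mathcal A_y$ to be events on which deterministic bounds hold.

### 2.2 Illustrative results with oracle knowledge of $\mu_y$

**Theorem 1.** *There are sequences of binary null laws and fits with $\widehat\mu_y=\mu_y$, $\pi=0$ and $\rho\sqrt L\to0$ for which the following hold.*

1. ***Small levels.** With $N\asymp n$ and $\alpha=1/n$, the Type-I errors of the dCRT and spaCRT, divided by $\alpha$, tend to infinity.*
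2. ***Sparsity.** With $\alpha$ fixed and $N\to\nu\in(0,\alpha)$, the Type-I error of the right-sided dCRT tends to $1$. That of the left-sided GCM test is at least $e^{-\nu}-o(1)$.*

Thus doubly robust rate conditions do not justify these tests in the regimes that motivate them.

## 3 expGCM: A resampling-free test with exponential weights

**Assumption 1 (Range).** *The variables $X_i,Y_i$ and their fitted values lie in $[0,1]$. Constants $0<b<B$ are given such that $R_i,\widehat R_i\ge-b$ for all $i$.*

The choice $b=1$ always works. A smaller $b$ works if all true and fitted means are at most $b$. Counts can first be truncated and rescaled, which preserves $H_0$.

Let $E_0,E_1,\dots$ be independent standard exponential variables. For a fixed $r\in[-B,\infty)^n$, Gaffke's function is
$$K_B(r)=\mathbb P\Big[\sum_{i=1}^nr_iE_i\le BE_0\Big].$$
Our $p$-value and its oracle version are
$$p=K_B(\widehat R),\qquad p^\circ=K_B(R).$$
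They detect positive association. For the left-sided test, replace $Y$ by $1-Y$.

**Algorithm 1: expGCM procedure**

**Input:** Data $(X,Y,Z)$ and the constant $B$.

1. Fit $\widehat\mu_x$ on $(X,Z)$ and $\widehat\mu_y$ on $(Y,Z)$, and form $\widehat R$.
2. With $r=\widehat R$, find the unique root $\lambda=\lambda(r)\in(0,1/B)$ of the saddlepoint equation
$$\frac1\lambda-\frac B{1-\lambda B}+\sum_{i=1}^n\frac{r_i}{1+\lambda r_i}=0.\tag{3}$$

**Output:**
$$p=\frac1{2\pi\mathrm i}\int_{\lambda-\mathrm i\infty}^{\lambda+\mathrm i\infty}\frac{d\zeta}{\zeta(1-B\zeta)\prod_{i}(1+\zeta\widehat R_i)}.\tag{4}$$

Formula (4), in which $\pi$ is the usual constant, is exact (Appendix B). It is a one-dimensional integral whose integrand costs $O(n)$ operations. The procedure needs no sample splitting and no model for either conditional distribution beyond its mean.

## 4 General theory of the expGCM test

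Assumption 1 is in force from now on.

**Theorem 2 (Finite-sample double robustness).** *Suppose $H_0$ holds, and let $n\ge1$ and $\alpha\in(0,1)$.*

1. *If $\widehat\mu_x=\mu_x$ or $\widehat\mu_y=\mu_y$, then $\mathbb P[p\le\alpha]\le\alpha$.*
2. *If $0<\varepsilon\le c$ and $\rho\sqrt L\le\varepsilon$, then*
$$\mathbb P\big[p\le\alpha,\ p^\circ>(1+C\sqrt\varepsilon)\alpha\big]\le C\sqrt\varepsilon\,\alpha+\pi,\tag{5}$$
*and the same holds with $p$ and $p^\circ$ exchanged. In particular,*
$$\mathbb P[p\le\alpha]\le(1+C\sqrt\varepsilon)\,\alpha+\pi.\tag{6}$$

Part 1 follows directly from the theorem of Vlassis and Thomas. Part 2 is our main result.

**Remark 1 (Comments on the assumptions).** There is no lower bound on $N$, and no stability or entropy condition on the learners. At a fixed level, the rate conditions of the GCM test suffice, without its central limit theorem. For $m$ hypotheses, the Bonferroni procedure asymptotically controls the family-wise error rate if $\rho^2\log(em)\to0$ and $m\pi\to0$ uniformly over the null hypotheses.

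**Remark 2 (Idea of the proof).** The oracle $p$-value is valid given $X$, and also given $Y$. Hence its rare rejections cannot concentrate on samples where a learner does badly. The harder terms in $\widehat R-R$ are $\Delta\eta$ and $\Gamma\xi$, which we control by *amplifying* them. Given $X$, the entries of $R+s\Delta\eta$ are independent and centered for every $s$, so after truncation their $p$-value is still valid. If $\Delta\eta$ moved a small $p$-value appreciably, a large multiple of it would produce a much smaller one, and validity makes this rare.

The next two results show that validity is not bought by conservativeness.

**Theorem 3 (Calibration).** *Under $H_0$, suppose $\alpha\le1/4$, $\rho\sqrt L\to0$, $\pi=o(\alpha)$ and $L=o(N)$. Then $\mathbb P[p\le\alpha]/\alpha\to1$.*

For a null law $\mathbb P$, define alternatives by
$$d\mathbb Q_\tau=\prod_{i=1}^n(1+\tau R_i)\,d\mathbb P.$$
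Under $\mathbb Q_\tau$, the laws of $X$ and of $Y$ are unchanged, and $\mathrm{Cov}(X_i,Y_i)=\tau\sigma_{x,i}^2\sigma_{y,i}^2$. For sparse binary data, $1+\tau$ is approximately the fold change. Let $\beta_\alpha(\tau)$ be the power of the most powerful level-$\alpha$ test of $\mathbb P$ against $\mathbb Q_\tau$, which knows both laws.

**Theorem 4 (Optimal power at any sparsity).** *If $\alpha\to0$, $\rho\sqrt L\to0$ and $\pi\to0$, then*
$$\mathbb Q_\tau[p\le\alpha]\ge\beta_\alpha(\tau)-o(1)\quad\text{uniformly in }\tau\in[0,1/B].$$

**Remark 3 (Fixed levels).** The Berry–Esseen theorem, applied to the exponential weights, gives $|p-\bar\Phi(\sum_i\widehat R_i/\|\widehat R\|)|\le C/\|\widehat R\|$. So in the classical regime the test agrees asymptotically with the GCM test.

Finally, we show that the condition $\rho\sqrt L\to0$ is sharp. Let $\mathbb P_0$ make all $X_i,Y_i$ independent fair coins, and define $\mathbb Q_\tau$ from $\mathbb P_0$. For $1\le z\le\sqrt n$, consider the Neyman–Pearson region
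$$O=\Big\{\sum_i(2X_i-1)(2Y_i-1)\ge z\sqrt n\Big\},\qquad\alpha=\mathbb P_0[O].$$

**Theorem 5 (Lower bound).** *Let $n^{-1/2}\le\rho_0\le z/2$. There is a finite set $\mathcal P$ of null laws, under each of which the fits $\widehat\mu_x=\widehat\mu_y\equiv1/2$ have $\pi=0$ and $\rho\asymp\rho_0$, such that every test $\phi$ satisfies*
$$\max_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\phi]\ge e^{c\rho_0\sqrt L}\,\mathbb E_{\mathbb P_0}[\phi1_O].$$
*If $\phi$ is at least as powerful as $O$ against some $\mathbb Q_\tau$ with $4\rho_0/\sqrt n<\tau<4$, then the maximum is at least $e^{c\rho_0\sqrt L}\alpha$.*

Thus, unless $\rho\sqrt L\to0$, a valid test must give up a nonvanishing fraction of the oracle's rejection region, measured under $\mathbb P_0$. The proof uses the random-sign mixture familiar from functional estimation (Robins et al., 2009; Balakrishnan, Kennedy and Wasserman, 2023).

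## 5 Case study with modern regression techniques

Regression errors typically scale with the noise variance. When they do, sparsity cancels from (2).

**Corollary 1.** *Under $H_0$, suppose $\sigma_{x,i}^2\asymp v_x$ and $\sigma_{y,i}^2\asymp v_y$ uniformly in $i$. Suppose that for some $k_x,k_y\ge1$ and some $y_n$ with $y_n-L\to\infty$,*
$$\mathbb P[\|\Delta\|^2>k_xv_xy]\le2e^{-y},\qquad\mathbb P[\|\Gamma\|^2>k_yv_yy]\le2e^{-y}\qquad(0\le y\le y_n).\tag{7}$$
*If $k_xk_y\log(e/\alpha)=o(n)$, then $\limsup\mathbb P[p\le\alpha]/\alpha\le1$.*

**Example 1 (Linear smoothers).** Let $\widehat\mu_x$ be $SX$ clipped to $[0,1]$, where the matrix $S$ depends only on $Z$. This covers least squares, splines and kernel ridge regression. Let $v_x=\max_i\sigma_{x,i}^2$, and let $m$ be the largest column norm of $S$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives
$$\mathbb P\big[\|S\xi\|>m\sqrt{2nv_xy}+2my/3\big]\le2e^{-y}.$$
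So the first bound in (7) holds for $y\le nv_x$ with
$$k_x=1+9nm^2+3\|S\mu_x-\mu_x\|^2/v_x.$$
When the column norms are comparable, $nm^2$ has the order of the degrees of freedom $\mathrm{tr}(S^\top S)$.

For instance, let $v_x\asymp v_y\asymp n^{-1/2}$, so that $N$ is bounded. With $k_x,k_y=O(n^{1/4})$, the test is valid at all levels with $\log(1/\alpha)=o(\sqrt n)$.

## 6 Discussion

Double robustness can hold without a central limit theorem and far into the tail, with learners fitted in sample. The price of level $\alpha$ is a factor $\sqrt{\log(e/\alpha)}$ in the usual rate conditions.

Several limitations remain. The theory needs bounded, or truncated, variables. The threshold $\varepsilon\to0$ is sharp, but the rate $\sqrt\varepsilon$ in (6) may not be, and we have not optimized constants or studied the test numerically. The power guarantee concerns the alternatives $\mathbb Q_\tau$, and like the GCM test, ours is not designed to detect dependence with zero average conditional covariance.

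## A Probability theory preliminaries

**Lemma 1** (Vlassis and Thomas, 2026; see Theorem 2.1 in Ming et al., 2026). *If $V_1,\dots,V_n\ge-B$ are independent with $\mathbb EV_i\le0$, then $\mathbb P[K_B(V)\le a]\le a$ for all $a\ge0$.*

The cited statement concerns the nonnegative variables $1+V_i/B$ and the Dirichlet weights $E_i/\sum_{j=0}^nE_j$. Clearing the denominator gives the form above.

**Lemma 2** (Theorem 2 in Kim and Samworth, 2016). *A log-concave density $f$ on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance satisfies $f(x)\le Ce^{-c\|x\|}$ and $f(0)\ge c$.*

We apply Lemma 2 to linear images of independent exponentials, which are log-concave.

**Lemma 3 (Weighted validity).** *Let $(V_i,g_i)$ be independent pairs with $-B\le V_i\le1$, $\mathbb EV_i=0$, and $g_i\ge0$ integrable. Then*
$$\mathbb E\Big[\prod_i(1+g_i);\ K_B(V)\le a\Big]\le a\exp\Big\{(1+1/B)\sum_i\mathbb Eg_i\Big\}.$$

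*Proof.* Define the measure $\nu_i(A)=\mathbb E[1+g_i;V_i\in A]+B^{-1}\mathbb E[g_i]\,1\{-B\in A\}$. It has mass $1+(1+1/B)\mathbb Eg_i$ and first moment $\mathbb E[g_iV_i]-\mathbb Eg_i\le0$. The left side is at most $(\bigotimes_i\nu_i)\{K_B\le a\}$. Normalize each $\nu_i$ and apply Lemma 1. $\square$

## B Perturbation bounds for Gaffke's function

Put $\kappa=1-b/B$, $F_B=-\log K_B$ and $W_r(\lambda)=\sum_{i=1}^n\log(1+\lambda r_i)$. Integrating out $E_0$ gives
$$K_B(r)=\mathbb E\min\{1,e^{-\sum r_iE_i/B}\}\le\mathbb Ee^{-\lambda\sum r_iE_i}=e^{-W_r(\lambda)}\qquad(0\le\lambda\le1/B).\tag{8}$$

Now let $0<\lambda<1/B$. Set $r_0=-B$ and
$$w_i=\frac{\lambda r_i}{1+\lambda r_i},\qquad w=(w_1,\dots,w_n),\qquad S=\sum_{i=0}^nw_iE_i.$$
Tilting by $\exp(-\lambda\sum_{i=0}^nr_iE_i)$ turns $E_i$ into $E_i/(1+\lambda r_i)$. Therefore
$$K_B(r)=\frac{e^{-W_r(\lambda)}}{1-\lambda B}\,\mathbb E[e^S;S\le0]=\frac{e^{-W_r(\lambda)}}{1-\lambda B}\,f(0),\tag{9}$$
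where $f$ is the density of $S+E_{n+1}$. Fourier inversion of $f$ gives (4).

The density $f$ has variance $\sigma^2=1+w_0^2+\|w\|^2$, and $1+|w_0|=1/(1-\lambda B)$. Equation (3), whose left side decreases from $+\infty$ to $-\infty$, says that $f$ has mean zero. Lemma 2 thus gives
$$K_B(r)\le\frac{Ce^{-W_r(\lambda)}}{1+(1-\lambda B)\|w\|}\ \text{ for all }\lambda,\qquad K_B(r)\ge\frac{ce^{-W_r(\lambda)}}{1+(1-\lambda B)\|w\|}\ \text{ for }\lambda=\lambda(r).\tag{10}$$

**Lemma 4.** *Let $r\in[-b,1]^n$ and $\lambda=\lambda(r)$. For $h\in\mathbb R^n$, put*
$$\ell(h)=\sum_i\frac{\lambda h_i}{1+\lambda r_i},\qquad a=\lambda\|h\|.$$

1. *Suppose $B'=B$ or $B\le B'\le1/(2\lambda)$. If all $r_i+h_i\ge-(1-\kappa/2)B'$, then*
$$F_{B'}(r+h)\ge F_B(r)+\ell(h)-C(1+a^2).$$
2. *If all $r_i+h_i\ge-b$, then*
$$F_B(r+h)\ge F_B(r)-C(|\ell(h)|+a+a^2).$$

*Proof.* For part 1, both $1+\lambda r_i$ and $1+\lambda(r_i+h_i)$ are at least $\kappa/2$. Taylor's theorem gives
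$$W_{r+h}(\lambda)\ge W_r(\lambda)+\ell(h)-Ca^2.\tag{11}$$
The weights $w'$ of $r+h$ at the same $\lambda$ satisfy $\|w'-w\|\le Ca$. Also $1-\lambda B'\ge(1-\lambda B)/2$. Hence
$$1+(1-\lambda B)\|w\|\le C(1+a)\{1+(1-\lambda B')\|w'\|\}.$$
Apply the upper bound in (10) to $(r+h,B')$ and the lower bound to $(r,B)$.

For part 2, let $d=|\ell(h)|+a/\kappa$. If $d$ exceeds a small constant, the claim follows from part 1. Suppose then that $d>0$ is small. Let $D=\sum_i\lambda h_iE_i/(1+\lambda r_i)$. The tilt used in (9) gives
$$\frac{K_B(r+h)-K_B(r)}{K_B(r)}\le\frac{\mathbb E[e^S;\,0<S\le|D|]}{f(0)}.\tag{12}$$
Here $S$ has mean $-1$ and variance $\sigma_S^2=\sigma^2-1>0$. The variable $D$ has mean $\ell(h)$ and standard deviation at most $a/\kappa$.

Write $(S,D)$ as an affine image of a standardized log-concave vector $T=(T_1,T_2)$, with $S=\sigma_ST_1-1$. If the pair is degenerate, take $T_2$ to be an independent normal variable. Then $|D|\le d(1+\|T\|)$. On the event in (12), $\|T\|$ is at least each of $1/\sigma_S$, $S/d-1$ and $|T_2|$. Lemma 2, after changing variables from $T_1$ to $S$, bounds the numerator by
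$$\frac C{\sigma_S}e^{-c/\sigma_S}\int_0^\infty e^{x-cx/d}\,dx\le\frac{Cd}\sigma.$$
Since $f(0)\ge c/\sigma$, the ratio (12) is at most $Cd$. $\square$

## C Proof of Theorem 2

If $\widehat\mu_y=\mu_y$, the entries of $\widehat R$ are independent and centered given $X$, so Lemma 1 applies. The other case is symmetric, and part 1 follows. The same argument shows that $p^\circ$ is valid given $X$ and given $Y$. In particular, (5) implies (6).

### C.1 Setup

Replace $\Delta$ by $\Delta1_{\mathcal A_x}$ and $\Gamma$ by $\Gamma1_{\mathcal A_y}$. These remain functions of $X$ and of $Y$. At a cost of $\pi$, we intersect all events involving $\widehat R$ with $\mathcal A_x\cap\mathcal A_y$. There,
$$\widehat R=R+H^x+H^y+\Delta\Gamma,\qquad H^x=\Delta\eta,\quad H^y=\Gamma\xi.$$
Given $X$, the entries of $H^x$ are independent, centered and bounded by $1$, with total variance $\|\sigma_y\Delta\|^2$. The symmetric statement holds for $H^y$.

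Let $(R^*,R^\dagger)$ be either $(\widehat R,R)$ or $(R,\widehat R)$. Define
$$\gamma=\sqrt\varepsilon,\qquad u=\log(1/\gamma),\qquad s=u/\gamma,\qquad\Lambda=\min\Big\{\frac1B,\ C_0\sqrt{\frac{L+u}N}\Big\},\qquad t=s\Lambda,$$
where $C_0$ is fixed in C.2. We must show that
$$\mathbb P[K_B(R^*)\le\alpha,\ K_B(R^\dagger)>(1+C\gamma)\alpha]\le C\gamma\alpha.$$

We may assume $u\ge1$ and $s\ge4$. Then $t^2N\rho^2/\gamma\le2C_0^2u^3\gamma$, which tends to zero with $\varepsilon$. Let $U_x=\exp\{\|\Delta\|^2/\psi(\|\Delta\|)^2\}$, with $0/0=0$, and define $U_y$ similarly. Both have mean at most $2$. By (2), for any fixed $C$ and all small enough $\varepsilon$,
$$\mathbb Ee^{Ct^2\|\sigma_y\Delta\|^2/\gamma}\le2,\qquad\mathbb Ee^{Ct^2\|\sigma_x\Gamma\|^2/\gamma}\le2,\qquad e^{Ct\|\Delta\|\|\Gamma\|}\le U_x+U_y.\tag{13}$$

### C.2 Bounding the saddlepoint

We claim that
$$\mathbb P[\lambda(R^*)>\Lambda]\le C\gamma\alpha.\tag{14}$$
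This is trivial if $\Lambda=1/B$. Otherwise, by (3), the event implies $\sum_i\Lambda R_i^*/(1+\Lambda R_i^*)>-1$.

With $c_1=B/(1+B)$, we have $x/(1+x)\le x-c_1x^2$ on $(-1,1/B]$. Also $(R^*_i)^2\ge R_i^2/2-(R_i^*-R_i)^2$. The event therefore implies $T_0+T_x+T_y+T_{xy}>-1$, where
$$T_0=\Lambda\sum_iR_i-\frac{c_1}2\Lambda^2\|R\|^2,\qquad T_x=\Lambda\Big|\sum_iH^x_i\Big|+3\Lambda^2\|H^x\|^2,\qquad T_{xy}=C\Lambda\|\Delta\|\|\Gamma\|,$$
and $T_y$ is defined like $T_x$.

We use $e^x\le1+x+Cx^2$ for bounded $x$. For a small constant $\theta\in(0,1]$,
$$\mathbb Ee^{\theta T_0}\le\exp\{(-c_1\theta/2+C\theta^2)\Lambda^2N\}\le e^{-c_2\Lambda^2N},$$
where $c_2$ does not depend on $C_0$. Likewise $\mathbb E[e^{T_x}\mid X]\le2e^{C\Lambda^2\|\sigma_y\Delta\|^2}$. By (13), each of $e^{T_x},e^{T_y},e^{T_{xy}}$ has mean at most $4$. Markov's and Hölder's inequalities bound the probability by $Ce^{-c_2\Lambda^2N/4}$. Taking $C_0^2=4/c_2$ proves (14).

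### C.3 Regression errors on the oracle's rejection event

Call $H_i^x$ *large* if $t|H^x_i|>\kappa/8$, and let $J^x$ count the large entries. Define
$$G^x_i=H_i^x1\{\text{not large}\}-\mathbb E\big[H_i^x1\{\text{not large}\}\mid X\big],\qquad q^x=\sum_i\min\{1,t^2(H_i^x)^2\}+t^2\|\sigma_y\Delta\|^2.$$
Define $J^y,G^y,q^y$ symmetrically, and put
$$J=\max(J^x,J^y),\qquad q=q^x+q^y+t\|\Delta\|\|\Gamma\|.$$

Write $\widehat R-R=G^x+G^y+e$. Since $H^x$ is centered given $X$,
$$H_i^x-G_i^x=H_i^x1\{\text{large}\}-\mathbb E[H_i^x1\{\text{large}\}\mid X].$$
Hence $\|H^x-G^x\|_1\le J^x+(8t/\kappa)\|\sigma_y\Delta\|^2$. The entries of $\Lambda e$ are bounded by $C$, so
$$t^2(\|G^x\|^2+\|G^y\|^2)\le2q,\qquad\Lambda\|e\|_1+\Lambda^2\|e\|^2\le C(q/s+J).\tag{15}$$

Apply Lemma 3 given $X$, with $V=R$. First take $g_i=\exp(3\min\{1,t^2(H_i^x)^2\})-1$, and then $g_i=\gamma^{-1}1\{H_i^x\text{ large}\}$. In both cases $\sum_i\mathbb E[g_i\mid X]\le Ct^2\|\sigma_y\Delta\|^2/\gamma$. By (13), for all $a\ge0$,
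$$\mathbb E[e^{3q^x};p^\circ\le a]\le2a,\qquad\mathbb E[\gamma^{-J^x};p^\circ\le a]\le2a.$$
The same holds with $y$ in place of $x$. Validity of $p^\circ$ given $X$ and given $Y$, together with (13), also gives
$$\mathbb E[e^{3t\|\Delta\|\|\Gamma\|};p^\circ\le a]\le\mathbb E[U_x+U_y;p^\circ\le a]\le4a.$$
If $q\ge ku$, one of its three terms is at least $ku/3$. Markov's inequality now yields
$$\mathbb P[p^\circ\le a,\ \max(q/u,J)\ge k]\le12\,a\gamma^k\qquad(a\ge0,\ k\ge1).\tag{16}$$

### C.4 Amplification

Let $B'=\max\{B,1/(2\Lambda)\}$, and consider the four vectors
$$V=R\pm sG^x,\qquad V=R\pm sG^y.$$
Their entries are at least $-b-\kappa/(4\Lambda)\ge-(1-\kappa/2)B'$. The first two have independent centered entries given $X$, and the last two given $Y$. By Lemma 1, outside an event of probability at most $4\gamma\alpha$,
$$F_{B'}(V)\le\log(1/\alpha)+u\quad\text{for all four }V.\tag{17}$$

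Suppose now that $K_B(R^*)\le\alpha$, $\lambda(R^*)\le\Lambda$ and (17) holds. Let $\ell$ be the functional of Lemma 4 at $r=R^*$, and put $M=\max\{|\ell(G^x)|,|\ell(G^y)|\}$. Note that $|\ell(e)|\le\Lambda\|e\|_1/\kappa$. By (15), one of the four vectors satisfies
$$\ell(V-R^*)\ge(s-2)M-C(q+J),\qquad\Lambda^2\|V-R^*\|^2\le C(q+J).$$
For this vector, part 1 of Lemma 4 gives
$$F_{B'}(V)\ge\log(1/\alpha)+(s-2)M-C(1+q+J).$$
Comparing with (17), we obtain $M\le C(u+q+J)/s$.

### C.5 Conclusion

On the same event, apply part 2 of Lemma 4 with $h=R^\dagger-R^*=\pm(G^x+G^y+e)$. The bound on $M$ and (15) give
$$K_B(R^\dagger)\le\alpha\exp\Big\{C\Big(\frac{u+q}s+J\Big)\Big\}.\tag{18}$$
Let $k=\lfloor\max(q/u,J)\rfloor$. If $k=0$, the right side is at most $(1+C\gamma)\alpha$, because $u/s=\gamma$.

If $k\ge1$, the right side is at most $\alpha e^{Ck}$. Since $p^\circ$ is either $K_B(R^*)$ or $K_B(R^\dagger)$, we then have $p^\circ\le\alpha e^{Ck}$. By (16), these cases have total probability at most
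$$\sum_{k\ge1}12\,\alpha e^{Ck}\gamma^k\le C\gamma\alpha$$
for small $\gamma$. Adding the exceptional events of (14) and (17) completes the proof. $\square$

## D Proof of Theorem 3

By Theorem 2, applied at levels $\alpha(1-o(1))$ and $\alpha$, it suffices to show $\mathbb P[p^\circ\le\alpha]\ge(1-o(1))\alpha$. Let $z=\bar\Phi^{-1}(\alpha)$, so that $z^2\asymp L=o(N)$. The function $m(y)=e^{y^2/2}\bar\Phi(y)$ is decreasing, and $m(y)\asymp1/y$ for $y\ge1/2$. Fix $\delta\in(0,1)$.

**A region of probability close to $\alpha$.** Under $\mathbb Q_\tau$, the log-likelihood ratio $W_R(\tau)$ has independent summands of size $O(\tau)$. Its mean is $\tau^2N(1+O(\tau))/2$ and its variance is $\tau^2N(1+O(\tau))$. Choose $\tau=(1+o(1))z/\sqrt N$ so that the mean equals $z^2/2$, and put $D=W_R(\tau)-z^2/2$. The Berry–Esseen error for $D$ is $O(N^{-1/2})=o(1/z)$. Thus
$$\mathbb P[D\ge\delta]=e^{-z^2/2}\,\mathbb E_{\mathbb Q_\tau}[e^{-D};D\ge\delta]\ge(1-C\delta-o(1))\alpha.$$
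By Bernstein's inequality, $N/2\le\|R\|^2\le2N$ except with probability $2e^{-cN}=o(\alpha)$.

**The oracle rejects there.** Suppose $D\ge\delta$ and $N/2\le\|R\|^2\le2N$. Then $\sum_iR_i>0$. If $\sum_iR_i\ge Cz\sqrt N$ for a large $C$, then (8) with $\lambda=z/\sqrt N$ gives $p^\circ\le\alpha$.

Otherwise, the concave function $W_R$ is maximized at
$$\lambda^*=(1+o(1))\sum_iR_i/\|R\|^2=O(z/\sqrt N).$$
Write its maximum as $y^2/2$, so that $y^2\ge z^2+2\delta$ and $y=O(z)$. Use (9) at $\lambda^*$. The variable $S$ has mean $w_0=O(\lambda^*)$, variance $(1+o(1))y^2$, and Berry–Esseen error $O(N^{-1/2})=o(1/y)$. Hence, uniformly on this event,
$$p^\circ=(1+o(1))e^{-y^2/2}m(y)\le(1+o(1))e^{-\delta}\alpha,$$
which is eventually at most $\alpha$. Let $\delta\to0$. $\square$

## E Proof of Theorem 4

Fix any sequence $\tau\in[0,1/B]$ and work under $\mathbb Q_\tau$. The laws of $X$ and of $Y$ are those under $\mathbb P$, so (2) still controls the learners. Let $\lambda=\min\{\tau,C_1\sqrt{L/N}\}$ for a large constant $C_1$, and put $\ell(h)=\sum_i\lambda h_i/(1+\lambda R_i)$. As in (11),
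$$W_{\widehat R}(\lambda)-W_R(\lambda)\ge\ell(\Delta\eta)+\ell(\Gamma\xi)-C\lambda^2(\|\Delta\eta\|^2+\|\Gamma\xi\|^2)-C\lambda\|\Delta\|\|\Gamma\|.$$

Given $X$, the $Y_i$ are independent, with densities $1+\tau R_i\in[\kappa,1+1/B]$ relative to their null laws. So both the conditional variance of $\ell(\Delta\eta)$ and the conditional mean of $\lambda^2\|\Delta\eta\|^2$ are at most $C\lambda^2\|\sigma_y\Delta\|^2$. The conditional mean of $\ell(\Delta\eta)$ equals
$$\lambda(\tau-\lambda)\sum_i\Delta_i\xi_i\,\mathbb E_{\mathbb P}\Big[\frac{\eta_i^2}{1+\lambda R_i}\,\Big|\,X\Big].$$
Its absolute value is at most $C\lambda(\tau-\lambda)\|\sigma_y\Delta\|\|\sigma_y\xi\|$, and $\mathbb E\|\sigma_y\xi\|^2=N$. The terms with $\Gamma$ are symmetric. Since $\lambda\sqrt N\rho\to0$ and $\rho\to0$,
$$W_{\widehat R}(\lambda)\ge W_R(\lambda)-o_{\mathbb Q_\tau}\big(1+\lambda(\tau-\lambda)N\big).\tag{19}$$
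The sum $W_R(\lambda)$ has independent bounded summands, mean of order $\lambda\tau N$, and variance of order $\lambda^2N$. For the mean, write $1+\tau R_i=(1+\lambda R_i)+(\tau-\lambda)R_i$. By passing to subsequences, we may treat two cases.

**Case $\lambda<\tau$.** Here $\lambda\tau N\ge C_1^2L\to\infty$. For large $C_1$, Chebyshev's inequality, (19) and (8) show that the power tends to $1$.

**Case $\lambda=\tau$.** Write $W=W_R(\tau)$. By (19) and (8), $\mathbb Q_\tau[p\le\alpha]\ge\mathbb Q_\tau[W\ge L]-o(1)$. Since $e^W$ is the likelihood ratio, for every fixed $j>0$,
$$\beta_\alpha(\tau)\le\mathbb Q_\tau[W>L-j]+\alpha e^{L-j}=\mathbb Q_\tau[W>L-j]+e^{1-j}.$$
Finally, $\mathbb Q_\tau[L-j<W<L]\to0$. This follows from Chebyshev's inequality if $\tau^2N\le cL$ for a small $c$, and from the Berry–Esseen theorem otherwise. Let $j\to\infty$. $\square$

## F Remaining proofs

### F.1 Proof of Theorem 1

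**Small levels.** Let $X_i\sim\mathrm{Ber}(1/3)$ and $Y_i\sim\mathrm{Ber}(1/2)$. Take $\widehat\mu_{x,i}=1/3-\delta$ with $\delta=(\log n)^{-3/4}$. Then $\rho\sqrt L\asymp(\log n)^{-1/4}$.

The statistic $T=\sum_i\widehat R_i$ and its resampled version are sums of independent, centered, bounded terms. Their variances are
$$s^2=\frac n4\Big(\frac29+\delta^2\Big),\qquad\tilde s^2=\frac n4\Big(\frac29-\frac\delta3-\delta^2\Big)\le(1-\delta)s^2.$$
By Cramér's theorem (Petrov, 1975, Chapter VIII), both standardized upper tails equal $(1+o(1))\bar\Phi(x)$, uniformly for $1\le x\le3\sqrt{\log n}$. The Lugannani–Rice formula has the same asymptotics, because both of its arguments equal $x+O(x^2/\sqrt n)$.

With $z=\bar\Phi^{-1}(1/n)$, both tests therefore eventually reject whenever $z+1/z\le T/\tilde s\le2z$. This event has probability at least $c\alpha e^{\delta z^2/2}$, and $\delta z^2\to\infty$.

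**Sparsity.** Let $X_i,Y_i\sim\mathrm{Ber}(v)$ with $v=\sqrt{\nu/n}$, and take $\widehat\mu_{x,i}=v(1+n^{-1/5})$. Then $\rho\to0$. The resampled statistic is at least the observed one exactly when
$$\sum_i(\widetilde X_i-X_i)Y_i\ge v\sum_i(\widetilde X_i-X_i).$$
The sum on the right has mean of order $n^{3/10}$ and standard deviation of order $n^{1/4}$. It is thus positive with probability tending to $1$, in which case the inequality requires $\sum_i\widetilde X_iY_i\ge1$. Hence
$$p_{\mathrm{dCRT}}\le v(1+n^{-1/5})\sum_iY_i+o_{\mathbb P}(1)=\nu+o_{\mathbb P}(1),$$
and the dCRT rejects with probability tending to $1$.

The event $\sum_iX_iY_i=0$ has probability tending to $e^{-\nu}$. On it, $\sum_i\widehat R_i\to-\nu$ and $\|\widehat R\|\to0$ in probability, so the GCM statistic tends to $-\infty$. $\square$

### F.2 Proof of Theorem 5

Let $\delta^2=\rho_0/\sqrt n\in[1/n,1/2]$. For $\omega\in\{\pm1\}^n$, let $\mathbb P_\omega$ make all variables independent, with $X_i,Y_i\sim\mathrm{Ber}((1+\delta\omega_i)/2)$. The constant fits have $\rho\asymp\delta+\sqrt n\delta^2\asymp\rho_0$.

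Put $a_i=(2X_i-1)(2Y_i-1)$. The uniform mixture of the laws $\mathbb P_\omega$ has density $\prod_i(1+\delta^2a_i)$ relative to $\mathbb P_0$, so it equals $\mathbb Q_{4\delta^2}$. On $O$, the logarithm of this density is at least
$$\delta^2z\sqrt n-n\delta^4\ge\rho_0z/2.$$
The binomial tail bound $\mathbb P_0[O]\ge e^{-Cz^2}$ gives $z\ge c\sqrt L$. Since a maximum is at least an average, the first claim follows.

For $4\delta^2<\tau<4$, the likelihood ratio $d\mathbb Q_\tau/d\mathbb Q_{4\delta^2}$ increases with $\sum_ia_i$. By the Neyman–Pearson lemma, $\mathbb E_{\mathbb Q_\tau}[\phi]\ge\mathbb Q_\tau[O]$ implies
$$\mathbb E_{\mathbb Q_{4\delta^2}}[\phi]\ge\mathbb Q_{4\delta^2}[O]\ge e^{\rho_0z/2}\alpha.\qquad\square$$

### F.3 Proof of Corollary 1

Take $\mathcal A_x=\{\|\Delta\|^2\le k_xv_xy_n\}$, and define $\mathcal A_y$ similarly. Then $\pi\le4e^{-y_n}=o(\alpha)$. After multiplication by the indicators, the bounds (7) hold for all $y\ge0$. Thus $\psi(\|\Delta\|1_{\mathcal A_x})^2\le3k_xv_x$, and likewise for $\Gamma$. Since $N\asymp nv_xv_y$,
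$$\rho=O\Big(\sqrt{k_x/n}+\sqrt{k_y/n}+\sqrt{k_xk_y/n}\Big)=o(L^{-1/2}).$$
Now apply (6). $\square$
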